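# Why the Omnibus Test Beats the Procrustes Test: Asymptotic Power in Two-Graph Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two random dot product graphs on the same vertices can be compared by embedding them separately and aligning the results, or by embedding them jointly through an omnibus matrix. Simulations favor the omnibus test, and the gap is usually attributed to the alignment step. A power analysis has been open since Levin et al. (2017). We find the asymptotic power of both tests under a calibration that is valid in finite samples.

When all eigenvalues are of the order of the average degree, the omnibus test is at least as powerful as the Procrustes test, and the two tie if $o(n)$ vertices move. Both detect latent position changes of total size $n^{-1/4}$. This rate is minimax, and for full-rank blockmodels so is the constant.

In a model with one eigenvalue on the scale of the noise, the omnibus test is strictly more powerful. Its power increases with the correlation that the embedding induces between the graphs, so the classical weights can be improved. In both regimes, an oracle alignment leaves the power of the Procrustes test unchanged.

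## 1 Introduction

Deciding whether two networks have the same distribution is a basic problem in learning from graph data, and spectral embeddings are a standard tool for it [1]. Tang et al. [16] embed each graph, align the embeddings by a Procrustes rotation, and reject when the residual is large. Their test is consistent when the distance between the latent position matrices diverges. Levin et al. [12] embed both graphs at once and observe higher power in simulations.

The usual explanation is that the omnibus embedding avoids the rotation [12, 14]. Levin et al. list the impact of the rotation on power, and the behavior of the omnibus embedding under the alternative, as open problems. Draves and Sussman [7] obtain vertex-wise limits under a class of alternatives, and leave the power analysis of their Wald-type test open.

Vertex-wise limit theorems cannot decide these questions. Both statistics sum $n$ dependent terms, and their fluctuations are smaller than their means by a factor of $\sqrt n$. Normal limits on this scale are known for subspace distances in matrix denoising [4, 17] and in weighted blockmodels [13], but those results do not cover joint embeddings. The tests of [8, 10] need no knowledge of the rank, but in our setting their guarantees again require a diverging distance.

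We answer two questions.

i. What is the power of each test, and how much of the difference is due to alignment?

ii. Which omnibus weights give the most power?

### 1.1 Embeddings and tests

**Definition 1 (Pair of random dot product graphs).** For $X,H\in\mathbb R^{n\times d}$, with rows $X_i,H_i$, let
$$P=(X+H)(X+H)^T,\qquad Q=(X-H)(X-H)^T.$$
The symmetric adjacency matrices $A,B$ have independent pairs $(A_{ij},B_{ij})$, $i\le j$, of Bernoulli variables with means $P_{ij},Q_{ij}$ and a fixed correlation $\gamma\in[0,1)$. We test $P=Q$.

Any two latent position matrices can be written as $X\pm H$. If they are optimally aligned first, then $X^TH$ is symmetric and $2\|H\|_F$ is their Procrustes distance. We write
$$S=\tfrac12(A+B),\quad D=\tfrac12(A-B),\quad \Gamma=\mathbb ED=XH^T+HX^T,\quad h=\|H\|_F^2 .$$

The *spectral embedding* of a symmetric matrix consists of its top $d$ unit eigenvectors, each scaled by the square root of its eigenvalue. Statistics are set to zero if one of these eigenvalues is not positive.

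**Definition 2 (Procrustes statistics).** Let $\hat X,\hat Y$ be the embeddings of $A,B$, and put
$$T_{\rm P}=\tfrac14\min_{O^TO=I}\|\hat X-\hat YO\|_F^2 .$$
The *oracle-aligned* statistic is $T_{\rm or}=\frac14\|\check X-\check Y\|_F^2$, where $\check X,\check Y$ are the orthogonal transforms of $\hat X,\hat Y$ closest to the true $X$.

**Definition 3 (Omnibus statistics).** For $0<\beta\le1/4$, let $\hat X^{(1)},\hat X^{(2)}$ be the two halves of the embedding of
$$\mathfrak M_\beta=\begin{pmatrix}S+2\sqrt\beta D&S\\S&S-2\sqrt\beta D\end{pmatrix},$$
and put $T_\beta=\|\hat X^{(1)}-\hat X^{(2)}\|_F^2/(4\beta)$.

The classical omnibus matrix is $\mathfrak M_{1/4}$. Each $\mathfrak M_\beta$ is a generalized omnibus matrix, and by the row-sum formula of [14, 15] it induces correlation $1-\beta$ between the embeddings of independent graphs.

In sum and difference coordinates, $\mathfrak M_\beta/2$ becomes
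$$\mathbf M_\beta=\begin{pmatrix}S&\sqrt\beta D\\ \sqrt\beta D&0\end{pmatrix}.$$
Its top eigenvalues $\hat\lambda_k$ have unit eigenvectors of the form $(\hat u_k,\sqrt\beta D\hat u_k/\hat\lambda_k)$. Therefore
$$T_\beta=\sum_{k\le d}\|D\hat u_k\|^2/\hat\lambda_k. \tag{1}$$
This formula also defines $T_0$, the limit of full induced correlation.

**Definition 4 (Swap calibration).** Exchange $A_{ij}$ and $B_{ij}$ with probability $1/2$, independently over $i\le j$, and recompute the statistic. From $K=K_n\to\infty$ repetitions $T_1^*,\dots,T_K^*$, reject if
$$1+\#\{k:T_k^*\ge T\}\le\alpha(K+1).$$

This is Fisher's paired randomization test. Two Bernoulli variables with equal means are exchangeable, so its level is at most $\alpha$ for every $n$ and $\gamma$. Below, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 2 Power analysis with strong eigenvalues

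Let $p_{ij}=X_i^TX_j$ and $v_{ij}=p_{ij}(1-p_{ij})$, and let $\Pi$ be the projection onto the column space of $X$. Let $\rho=\rho_n\le1$ and $\Delta=n\rho$. We fix $d$ and assume that, for some constants $c,C>0$,
$$\begin{gathered}c\rho\le p_{ij}\le\min(C\rho,1-c),\qquad \lambda_{\min}(X^TX)\ge c\Delta,\qquad \Delta\ge n^c,\\ \max_i\|H_i\|^2\le C\rho,\qquad h=o(\Delta).\end{gathered}\tag{A}$$
The noise level of the tests is
$$\varsigma^2=2\sum_i\|\Sigma_i\|_F^2\asymp\frac1n,\qquad \Sigma_i=\frac{1-\gamma}2(X^TX)^{-1}\Big(\sum_jv_{ij}X_jX_j^T\Big)(X^TX)^{-1}.$$
Their signals are
$$h_{\rm P}=\min_{\Omega=-\Omega^T}\|H-X\Omega\|_F^2,\qquad h_{\rm O}=\|\Gamma X(X^TX)^{-1}\|_F^2 .$$

**Theorem 1.** Assume (A). Put $h_T=h_{\rm P}$ for $T\in\{T_{\rm P},T_{\rm or}\}$, and $h_T=h_{\rm O}$ for $T=T_\beta$ with fixed $\beta\in[0,1/4]$.

1. There are deterministic $t_n$ such that $T=t_n+h_T+\varsigma Z_n+o_P(h)$, where $Z_n\Rightarrow N(0,1)$. A swapped copy has the same expansion, with the same $t_n$ and without $h_T$.
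2. If $h=O(n^{-1/2})$, or if $X^TH$ is symmetric, the test has power
$$\Phi(h_T/\varsigma-z_\alpha)+o(1).$$
3. We always have $h_{\rm O}\ge h_{\rm P}$. If $X^TH$ is symmetric, then $h_{\rm P}=h$ and $h_{\rm O}\ge h+3\|\Pi H\|_F^2$. If $\|\Pi H\|_F^2=o(h)$, then both signals equal $(1+o(1))h$. This last case occurs whenever $H$ has $o(n)$ nonzero rows.

Thus an oracle alignment gains nothing. The only first-order advantage of the omnibus test is against linear distortions of the whole point cloud, which it weights at least four times as heavily. Both tests are consistent once the Procrustes distance is much larger than $n^{-1/4}$.

### 2.1 Optimality bounds

Let
$$I_i=2\sum_jX_jX_j^T/v_{ij},\qquad \varsigma_*^2=2\sum_i\|I_i^{-1}\|_F^2 .$$
Up to scaling, $I_i^{-1}$ is the efficient covariance of Xie and Xu [18].

**Theorem 2.** Let $\gamma=0$, let $X$ satisfy (A), and let $h>0$ satisfy $h/\varsigma_*\to\mu<\infty$. Consider any sequence of tests with level $\alpha$ at $H=0$. The tests may depend on $X$. There are alternatives with $\|H\|_F^2=h$ and $\|\Pi H\|_F^2=o(h)$, at Procrustes distance $(2+o(1))\sqrt h$, against which the power is at most
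$$\Phi(\mu-z_\alpha)+o(1).$$
Moreover $\varsigma_*\le\varsigma\le C\varsigma_*$, and $\varsigma_*=\varsigma$ if $X$ has exactly $d$ distinct rows.

So the rate $n^{-1/4}$ is minimax. Around a positive definite stochastic blockmodel, the tests of Theorem 1 also attain the minimax constant.

## 3 Induced correlation and power with a weak eigenvalue

Theorem 1 gives the omnibus test no advantage when few vertices move. An advantage appears when an eigenvalue is comparable to the norm of the noise.

Fix $\rho\in(0,1)$, and take $\gamma=0$ and $d=2$. Let
$$P,\,Q=\rho\mathbf 1\mathbf 1^T+\theta_n\sqrt{n\rho(1-\rho)}\,(s\pm\delta)(s\pm\delta)^T. \tag{W}$$
Here $\mathbf 1,s,\delta$ are orthogonal, $\|s\|=1$, and the entries of $s$ and $\delta$ are $O(n^{-1/2})$. We assume
$$\theta_n\to\theta>1,\qquad \theta^2\sqrt{2n}\,\|\delta\|^2\to\nu\in(0,\infty).$$
An example is a balanced two-block model, with signal-to-noise ratio $\theta^2$ times the Kesten–Stigum threshold, in which order $\sqrt n$ vertices change blocks.

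A test has *efficacy* $\mathcal E$ if its power tends to $\Phi(\mathcal E\nu-z_\alpha)$. For the Procrustes test we need
$$x=\theta^{-2},\qquad b=\frac{x(1+3x)}{2(1-x^2)},\qquad J=\frac{2-x}{2(1-x)^3}+\frac{2x^3}{(1-x)^3(1+x)^2}.$$
For the omnibus tests, let $q=1-x/2$, let $y\ge0$ solve $2\theta^2y+y/(1+y)=\beta$, and put
$$\psi(y)=q+y-\frac{2y}{1+\frac x2(1+y)^{-2}},\qquad a=-\frac{y\psi'(y)}{\psi(y)}.$$

**Theorem 3.** Assume (W).

1. The swap-calibrated test based on $T_\beta$ has efficacy
$$\mathcal E_\beta=q\Big[\sum_{l\ge1}\Big(\frac{l-a}{1-a}\Big)^2\Big(\frac{y^2}q\Big)^{l-1}\Big]^{-1/2}.$$
2. The swap-calibrated tests based on $T_{\rm P}$ and $T_{\rm or}$ both have efficacy
$$\mathcal E_{\rm P}=(1-b)\Big[J-\frac{4b^2}{x(2-x)}\Big]^{-1/2}.$$
If $T_{\rm P}$ is instead calibrated by its true law when both graphs have mean $P$, its efficacy is $\mathcal E_{\rm P}^\circ=J^{-1/2}$.
3. $\mathcal E_\beta$ is strictly increasing in the induced correlation $1-\beta$, and
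$$\max(\mathcal E_{\rm P},\mathcal E_{\rm P}^\circ)\ \le\ 1-\frac1{\theta^2}\ <\ \mathcal E_{1/4}\ <\ \mathcal E_0=1-\frac1{2\theta^2}.$$

The number $1-1/\theta^2$ is the squared overlap of the signal with the eigenvector of one graph, and $1-1/(2\theta^2)$ is the same quantity for the mean graph [5]. A joint embedding measures $A-B$ along a direction estimated from both graphs, and it gains power by sharing that estimate.

## 4 Numerical values

The table evaluates the formulas of Theorem 3.

| $\theta^2$ | 1.25 | 2 | 4 | 10 |
|---|---|---|---|---|
| Procrustes, swap calibration | −0.374 | 0.093 | 0.602 | 0.848 |
| Procrustes, true null law | 0.093 | 0.381 | 0.687 | 0.875 |
| Classical omnibus ($\beta=1/4$) | 0.589 | 0.745 | 0.873 | 0.950 |
| Full induced correlation ($\beta=0$) | 0.600 | 0.750 | 0.875 | 0.950 |

At $\theta^2=2$, the Procrustes test needs about twice as many moved vertices as the omnibus test to reach the same power, even when its null law is known. Under swap calibration, its limiting power is below $\alpha$ when $\theta^2<(1+\sqrt{41})/4\approx1.85$.

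## 5 Conclusion and future work

The omnibus test is asymptotically at least as powerful as the Procrustes test in both regimes, and alignment accounts for none of the difference. Within the family $T_\beta$, the best choice is $T_0$, which needs only one eigendecomposition for all swaps.

Our results assume two graphs, a known dimension and polynomially growing degrees. Theorem 3 treats one weak eigenvalue in a dense graph. It shows that $T_0$ is optimal within the family, and the optimal power over all tests in that regime remains open.

## Appendix A: Proofs

A swap fixes $S$ and replaces $D$ by a matrix $D^*$ with fresh random signs. We use the following fact to compute power.

**(R)** Suppose that for each fixed $K$, after a common centering and scaling,
$$(T,T_1^*,\dots,T_K^*)\Rightarrow(Z_0+\mu+Z,\ Z_0+Z_1,\dots,Z_0+Z_K),$$
where $Z,Z_1,Z_2,\dots$ are independent standard normals. Then the power tends to $\Phi(\mu-z_\alpha)$.

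Indeed, the swaps are conditionally i.i.d., so the exceedance frequency among all $K_n$ swaps is within $O_P(K^{-1/2})$ of that among the first $K$. As $n\to\infty$ and then $K\to\infty$, the latter converges in law to $1-\Phi(\mu+Z)$.

### A.1 Walk counts

Choose $\sigma\asymp\sqrt\Delta$ and define the *letters*
$$W=(S-\mathbb ES)/\sigma,\qquad V=(D-\Gamma)/\sigma,\qquad V^*=D^*/\sigma,$$
with one letter $V^*$ for each swap. A symmetric matrix with independent, bounded, centered entries of variance $O(\rho)$ has norm $O_P(\sqrt\Delta)$ when $\Delta\ge\log n$ [3]. So every letter has norm $O_P(1)$.

A *word* is a product of letters. For a word $f$ in $W$ and $V$, the word $f^*$ has $V^*$ in place of $V$. We call $f$ odd or even according to its number of $V$'s. A vector is *flat* if its entries are $O(n^{-1/2})$.

**Lemma 1.** Assume (A) or (W). Suppose $|\Gamma_{ij}|\le\rho(\eta_i+\eta_j)$, and put $\bar\eta^2=n^{-1}\sum_i\eta_i^2$. For fixed words and flat $\mathbf x$, the following hold.

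(a) Joint cumulants of order $r$ of forms $\mathbf y^Tf\mathbf x$, with $\mathbf y$ flat, are $O(n^{1-r})$. This remains true if each summand of a form is given a bounded deterministic weight.

(b) $\operatorname{Var}(\mathbf y^Tf\mathbf x)\le C\|\mathbf y\|^2/n$ for every $\mathbf y$.

(c) If $f$ is odd, then $\mathbb Ef^*=0$ and $\|\mathbb Ef\mathbf x\|\le C\bar\eta$.

(d) If $f$ is even and $\mathbf y$ is flat, then $|\mathbb E\,\mathbf y^T(f-f^*)\mathbf x|\le C\bar\eta^2$.

*Proof.* Expand each form as a sum over walks. Consider $r$ walks of total length $k$, whose union has $n_e$ edges and $n_v$ vertices. Their joint cumulant vanishes unless the union is connected and each edge is used at least twice. Hence $n_e\le k/2$ and $n_v\le n_e+1$.

Before normalization, every mixed moment at one edge is $O(\rho)$. So each of the finitely many shapes contributes at most
$$Cn^{-r}\Delta^{-k/2}n^{n_v}\rho^{n_e}=Cn^{1-r}\,n^{n_v-n_e-1}\Delta^{n_e-k/2}. \tag{2}$$
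This proves (a).

Fixing the starting vertices in this count bounds $|\operatorname{Cov}((f\mathbf x)_i,(f\mathbf x)_j)|$ by $C/n$ for $i=j$ and by $C/n^2$ for $i\ne j$. This proves (b).

If $D_{ij}\neq0$, then $S_{ij}=|D_{ij}|=1/2$. So $\mathbb E[g(S_{ij})D_{ij}^l]=O(|\Gamma_{ij}|)$ for bounded $g$ and odd $l$. Apply the binomial theorem to $\mathbb E[g(S_{ij})(D_{ij}-\Gamma_{ij})^l]$. For odd $l$ this moment is $O(|\Gamma_{ij}|)$, and its swapped version $\mathbb E[g(S_{ij})(D^*_{ij})^l]$ is zero. For even $l$ the two differ by $O(\Gamma_{ij}^2)$.

In an odd word, some edge carries an odd number of $V$'s. The count therefore gives $|(\mathbb Ef\mathbf x)_i|\le Cn^{-1/2}(\eta_i+\bar\eta)$, which proves (c).

In an even word, either no edge or at least two edges carry an odd number of $V$'s. In both cases the unnormalized expectations along a walk differ by at most $C\rho^{n_e}\sum_i\eta_i^2$, with the sum over the vertices of the walk. Summing over walks proves (d). ∎

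Under (A) we may take $\eta_i=C\|H_i\|/\sqrt\rho$, so that $\bar\eta^2=O(h/\Delta)=o(1)$.

**Lemma 2.** Assume (A). Let $r_{ij}\in\mathbb R^d$ have norms $O((n\Delta)^{-1/2})$, and put
$$\Psi(F)=\sum_i\Big\|\sum_jF_{ij}r_{ij}\Big\|^2,\qquad \Sigma_i^r=\frac{1-\gamma}2\sum_jv_{ij}r_{ij}r_{ij}^T.$$
Suppose $\varsigma_r^2:=2\sum_i\|\Sigma_i^r\|_F^2\asymp1/n$. Then $\Psi(D-\Gamma)$ and any fixed number of copies $\Psi(D^*)$, centered and divided by $\varsigma_r$, converge to independent standard normals. Their means differ by $O(h/\Delta)$, and equal $\sum_i\operatorname{tr}\Sigma_i^r+O(h/\Delta)$ if $\gamma=0$. Also,
$$\Psi(D)=\Psi(\Gamma)+\Psi(D-\Gamma)+O_P(\sqrt{h/n}).$$

*Proof.* Write $\Psi(F)=\sum_{i,j,l}F_{ij}F_{il}\langle r_{ij},r_{il}\rangle$. By Lemma 1(a), the normalized cumulants of order three and higher tend to zero. It remains to find the first two moments.

The terms with $j=l$ have total variance $O(1/(n\Delta))$. The other terms are uncorrelated for distinct $(i,\{j,l\})$, and also across copies. The entries of $D$ and $D^*$ have variances $\frac{1-\gamma}2v_{ij}+O(\rho(\eta_i+\eta_j))$. So each variance is $\varsigma_r^2+o(1/n)$.

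Next, $\operatorname{Var}D^*_{ij}-\operatorname{Var}D_{ij}=\Gamma_{ij}^2$ and $\|\Gamma\|_F^2=O(\Delta h)$. If $\gamma=0$, then $\operatorname{Var}D_{ij}=v_{ij}/2+O(\|H_i\|\|H_j\|+\Gamma_{ij}^2)$. These facts give the claims about the means.

Finally, the cross term between $\Gamma$ and $D-\Gamma$ is centered, with variance $O(\Psi(\Gamma)/n)=O(h/n)$. ∎

### A.2 Proof of Theorem 1

Rotate the latent space so that $X=U\Lambda^{1/2}$ with $\Lambda=\operatorname{diag}(\lambda_a)$. By (A), the columns $u_a$ of $U$ are flat. Put $F=S-XX^T$ and
$$\epsilon=(\|F\|+\|D\|)/\Delta=O_P\big(\sqrt{(1+h)/\Delta}\big).$$

**Step 1: Taylor expansion.** We claim that for each fixed $k_0$,
$$T=\sum_{k=2}^{k_0}T^{(k)}+O_P(\Delta\epsilon^{k_0+1}). \tag{3}$$
Here $T^{(k)}$ is a sum of boundedly many terms. Each term is a deterministic coefficient of size $O(\Delta^{1-k})$ times a product of forms $u_a^Tf(F,D)u_b$. The words in a product have total length $k$ and an even total number of $D$'s.

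Take a contour that encloses the $\lambda_a$ but not $0$, at distance of order $\Delta$ from all of them. By (1),
$$T_\beta=\frac1{2\pi i}\oint z^{-1}\operatorname{tr}\big(D[(z-\mathbf M_\beta)^{-1}]_{11}D\big)\,dz .$$
Likewise $\hat A:=\hat X\hat X^T=\frac1{2\pi i}\oint z(z-A)^{-1}dz$, and similarly for $\hat B$.

Expand these resolvents in Neumann series, as in [17], using
$$(z-XX^T)^{-1}=z^{-1}I+U\operatorname{diag}\Big(\frac{\lambda_a}{z(z-\lambda_a)}\Big)U^T.$$
Terms with no factor $U$ integrate to zero. Hence $T_\beta$, $\operatorname{tr}\hat A$, $\operatorname{tr}\hat B$, $U^T\hat AU$, $U^T\hat BU$ and $U^T\hat A\hat BU$ all expand into products of forms, with geometric remainders.

We have $\check X=\hat AX(X^T\hat AX)^{-1/2}$, and similarly for $\check Y$. Also,
$$4T_{\rm or}=\operatorname{tr}\hat A+\operatorname{tr}\hat B-2\operatorname{tr}(\check X^T\check Y),$$
and $4T_{\rm P}$ has the nuclear norm in place of the last trace. After scaling by powers of $\Delta$, both are uniformly smooth functions of the quantities just expanded.

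Finally, every statistic is even in $D$ and vanishes at $D=0$. This proves (3). Since $\Delta\ge n^c$, we can fix $k_0$ so that the remainder is $o_P(n^{-1/2}+h)$.

**Step 2: terms of order $k\ge3$.** Substitute $F=\sigma W+HH^T$ and $D=\sigma V+\Gamma$. All four summands have norm $o_P(\Delta)$, and $\|\Gamma\|=O(\sqrt{\Delta h})$. There are three cases.

- *The term contains $HH^T$, or at least two factors $\Gamma$.* It is $o_P(h)$ by the norm bounds.
- *It contains no $HH^T$ and exactly one $\Gamma$.* Cut the form at $\Gamma=XH^T+HX^T$. Each resulting form has a flat end, and at least one is odd. By Lemma 1(b,c), the term is $O_P(\Delta^{1-k/2}\sqrt h\,(n^{-1/2}+\bar\eta))$.
- *It contains only $W$ and $V$.* Each even form equals the mean of its swapped version, which is bounded, plus $O_P(n^{-1/2}+\bar\eta^2)$. Odd forms are $O_P(n^{-1/2}+\bar\eta)$, and their number is even. So the term is a constant plus $O_P(\Delta^{1-k/2}(n^{-1/2}+\bar\eta^2))$.

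Thus $\sum_{k\ge3}T^{(k)}$ is a constant plus $o_P(n^{-1/2}+h)$. A swapped copy gives the same constant.

**Step 3: the quadratic term.** Take $r_{ij}=(X^TX)^{-1}X_j$ in Lemma 2, so that $\varsigma_r=\varsigma$. By (1),
$$T_\beta^{(2)}=\|DU\Lambda^{-1/2}\|_F^2=\Psi(D),\qquad \Psi(\Gamma)=h_{\rm O}.$$

The derivative $L(E)$ of $\check X$ in a direction $E$ is determined by two conditions: $X^TL$ is symmetric, and $XL^T+LX^T=E-(I-\Pi)E(I-\Pi)$. Solving them gives
$$L(E)=(I-\Pi)EU\Lambda^{-1/2}+U\Big[\frac{\sqrt{\lambda_b}}{\lambda_a+\lambda_b}\,u_a^TEu_b\Big]_{a,b}. \tag{4}$$
Since $\check X^T\check Y$ is symmetric to first order, the optimal rotation between $\check X$ and $\check Y$ is $I+O(\epsilon^2)$. Hence
$$T_{\rm P}^{(2)}=T_{\rm or}^{(2)}=\|L(D)\|_F^2 .$$
The two conditions also show that $L(\Gamma)$ is the component of $H$ orthogonal to $\{X\Omega:\Omega=-\Omega^T\}$. So $\|L(\Gamma)\|_F^2=h_{\rm P}$.

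By (4), $\|L(D)\|_F^2-\Psi(D)$ is a quadratic form in $U^TDU$ with coefficients $O(1/\Delta)$. Since $U^TDU=U^T\Gamma U+O_P(\sqrt{\Delta/n})$, it equals $h_{\rm P}-h_{\rm O}+O_P(\sqrt{h/n}+1/n)$. For a swapped copy it is $O_P(1/n)$. Lemma 2 now gives part 1, jointly with any fixed number of swaps.

**Step 4: power and comparison.** Along subsequences with $h=O(n^{-1/2})$, part 2 follows from (R). If $h\sqrt n\to\infty$ and $h_T\ge h$, then $\mathbb P(T^*\ge T)\to0$, so the power tends to one. It remains to prove part 3.

Both $h_{\rm O}$ and $h_{\rm P}$ contain the summand $\|(I-\Pi)H\|_F^2$. Their remaining parts are, respectively,
$$\frac12\sum_{a,b}(u_a^T\Gamma u_b)^2\Big(\frac1{\lambda_a}+\frac1{\lambda_b}\Big)\qquad\text{and}\qquad\frac12\sum_{a,b}\frac{(u_a^T\Gamma u_b)^2}{\lambda_a+\lambda_b}.$$
The first is at least four times the second, and both are $O(\|\Pi H\|_F^2)$. If $X^TH$ is symmetric, then $L(\Gamma)=H$, so the second equals $\|\Pi H\|_F^2$. If $H$ has $k$ nonzero rows, flatness of $U$ gives $\|\Pi H\|_F^2\le Ckh/n$. ∎

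### A.3 Proof of Theorem 2

We use a prior with random signs, as in [9]. Let $O_i$ be an orthonormal eigenbasis of $I_i$, let the $\varepsilon_i$ be independent and uniform on $\{\pm1\}^d$, and set
$$H_i=\sqrt{2h}\,\varsigma_*^{-1}I_i^{-1}O_i\varepsilon_i .$$
The eigenvalues of $I_i$ are of order $n$. Thus $\|H\|_F^2=h$ and $\|H_i\|=O(n^{-3/4})=o(\sqrt\rho)$, so the edge probabilities are valid. Also $\mathbb E\|\Pi H\|_F^2=O(h/n)$.

The optimal rotation $O$ between $X+H$ and $X-H$ satisfies $\|X(I-O)\|_F\le4\sqrt h$, so $O=I+o(1)$. Projecting by $I-\Pi$ shows that the Procrustes distance is $(2+o_P(1))\sqrt h$.

Let $\mathcal L$ be the likelihood ratio of the mixture against $H=0$. Let $H'$ be an independent copy of $H$, with corresponding $\Gamma'$. The product formula for Bernoulli likelihood ratios, together with $1+t\le e^t$, gives
$$\mathbb E_0\mathcal L^2\le\mathbb E\exp\Big(2\sum_{i\le j}\frac{\Gamma_{ij}\Gamma'_{ij}+(HH^T)_{ij}(H'H'^T)_{ij}}{v_{ij}}\Big).$$
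Up to a uniform error $O(h+h^2/\rho)=o(1)$, the exponent is
$$\sum_iH_i^TI_iH_i'+2\sum_{i,j}\frac{(H_i^TX_j)(X_i^TH_j')}{v_{ij}}=:\varepsilon^TM\varepsilon' .$$
The first sum contributes a diagonal matrix with entries $O(n^{-1/2})$ and squared Frobenius norm $2h^2/\varsigma_*^2$. The second contributes a matrix of Frobenius norm $O(n^{-1/2})$. Replacing the signs by Gaussians can only increase the expectation, so
$$\mathbb E_0\mathcal L^2\le(1+o(1))\det(I-M^TM)^{-1/2}\to e^{\mu^2}. \tag{5}$$

Now apply Lemma 2 with $r_{ij}=2I_i^{-1}X_j/v_{ij}$, for which $\Sigma_i^r=I_i^{-1}$. We have
$$\sum_j\Gamma_{ij}r_{ij}=H_i+\sum_j(X_i^TH_j)r_{ij}.$$
Summed over $i$, the expected squared norm of the last term is $O(h/n)$. Hence $\Psi(\Gamma)=h+o_P(h)$. The standardized statistic $\Psi(D)$ therefore tends to $N(0,1)$ under the null and to $N(\mu,1)$ under the mixture.

Let $(Z,\mathcal L_\infty)$ be a subsequential null limit of this statistic and $\mathcal L$. By (5), $\mathcal L$ is uniformly integrable, so $\mathbb E[\mathcal L_\infty\mid Z]=e^{\mu Z-\mu^2/2}$. This conditional mean already has second moment $e^{\mu^2}$. So (5) forces $\mathcal L_\infty=e^{\mu Z-\mu^2/2}$.

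By the Neyman–Pearson lemma, the average power is at most $\Phi(\mu-z_\alpha)+o(1)$. The same bound then holds for some $H$ with $\|\Pi H\|_F^2=o(h)$.

Finally, $\Sigma_i$ and $I_i^{-1}$ are the ordinary and generalized least-squares covariances for design $X$ and variances $v_{ij}/2$. So $\Sigma_i\succeq I_i^{-1}$, and both are of order $1/n$. If $X$ has $d$ distinct rows, both estimators fit the block means, so they coincide. ∎

### A.4 Resolvent forms under (W)

Take $\sigma^2=n\rho(1-\rho)/2$. The entries of each letter then have variance $(1+O(n^{-1/2}))/n$, and entries of different letters have covariance $O(n^{-3/2})$. In Lemma 1 we may take $\eta_i=C|\delta_i|$, so $\bar\eta=O(n^{-3/4})$.

Put $\vartheta=\sqrt2\theta_n$, $\mathbf e=\mathbf 1/\sqrt n$ and $\Theta=n\rho/\sigma\asymp\sqrt n$. In limiting formulas, $\vartheta$ means $\sqrt2\theta$. Then
$$S/\sigma=\Theta\mathbf e\mathbf e^T+\vartheta ss^T+\tilde W,\qquad D/\sigma=\tilde V,$$
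where
$$\tilde W=W+\vartheta\delta\delta^T,\qquad \tilde V=V+\vartheta(s\delta^T+\delta s^T).$$
A swap replaces $\tilde V$ by $V^*$.

We consider two choices of noise matrices.

- For the Procrustes statistics, $\mathbf N_{1},\mathbf N_2=(W\pm V)/\sqrt2$ and $R_0=2$.
- For the omnibus statistics, $\mathbf N_1=\mathbf N_2=\begin{pmatrix}W&\sqrt\beta V\\\sqrt\beta V&0\end{pmatrix}$ and $R_0=2\sqrt{1+\beta}$.

We use the following consequence of [2, 6]. Let $\mathbf N$, of dimension $O(n)$, be a sum of independent centered symmetric matrices of norm $O(n^{-1/2})$. Suppose that the covariance matrix of its entries has norm $O(1/n)$. Then for each fixed $\epsilon>0$ and large $n$,
$$\|\mathbf N\|\le2\|\mathbb E\mathbf N^2\|^{1/2}+\epsilon$$
with probability at least $1-e^{-n^c}$. In particular, $\|\mathbf N_i\|\le R_0+\epsilon$ with this probability. By the triangle inequality, this bound, and with it the argument below, also holds for $\sqrt\beta$ in a small complex disc about its given value.

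**Lemma 3.** Fix $R>R_0$. Let $f$ be an $n\times n$ block of $\mathbf N_1^k\mathbf N_2^l$, where $m=k+l=O(\log n)$. There is a number $\tau_n(f)$, not depending on $s,\delta,\theta_n$, such that for unit vectors $\mathbf x,\mathbf y$, at least one of which is orthogonal to $\mathbf 1$,
$$\|\mathbf x^Tf\mathbf y-\tau_n(f)\,\mathbf x^T\mathbf y\|_{L^2}\le CR^mn^{-1/2}.$$
The same bound holds for $f^*$, with the same $\tau_n(f)$.

*Proof.* Put $\kappa=\max(1,\|\mathbf N_1\|,\|\mathbf N_2\|)+Cn^{-1/2}$. For $0\le p\le m$, multiply $\mathbf x^T$ by the first $p$ factors and divide by $\kappa^p$. Let $\phi_i$ be the sum over $p$ of the norms of the coordinates at vertex $i$. Define $\phi_i'$ in the same way from the right, using $\mathbf y$. Then $\|\phi\|,\|\phi'\|\le m+1$.

Change the unnormalized noise at the edge $\{i,j\}$ by a bounded complex amount. The linear part of the change in $\mathbf x^Tf\mathbf y$ is at most
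$$C\kappa^mn^{-1/2}(\phi_i\phi_j'+\phi_j\phi_i').$$
Grouping the other terms by their first and last changed factors bounds the remainder by
$$C\kappa^mn^{-1}(\phi_i+\phi_j)(\phi_i'+\phi_j'). \tag{6}$$
The squares of these bounds sum over edges to at most $C(m+1)^4\kappa^{2m}/n$. The Efron–Stein inequality and the norm bound then give variance at most $CR^{2m}/n$. The exceptional event is negligible because $\kappa=O(\sqrt n)$ always.

For the mean, compare with two independent Erdős–Rényi graphs of density $\rho$. In that model, permutation invariance gives $\mathbb Ef=\tau_n(f)I+\tau'\mathbf 1\mathbf 1^T$. This defines $\tau_n(f)$.

At each edge, the centered laws in the two models are at Wasserstein distance $O(n^{-1/2})$. Interpolate all edge laws linearly. The norm bound holds along this path, and the derivative of the mean is a sum over edges. At each edge the linear part integrates to zero, because both laws are centered. By Cauchy's estimate, (6) also bounds the Lipschitz constant of the remainder. Since (6) sums to at most $C(m+1)^2\kappa^m$, the two means differ by at most $CR^mn^{-1/2}$. ∎

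For a word $f$, let $\tau(f)$ count its noncrossing pairings of equal letters. Counting doubled trees gives $\tau_n(f)\to\tau(f)$. For a nonempty word $w=w_1\cdots w_k$, define
$$\hat f(w)=\sum_{f=f_0w_1f_1\cdots w_kf_k}\tau(f_0)\cdots\tau(f_k),$$
and extend this linearly in $f$.

Let $(Y_w)$ be centered Gaussian variables with
$$\operatorname{Cov}(Y_w,Y_{w'})=\mathbb 1\{w'=w\}+\mathbb 1\{w'=w\text{ reversed}\},$$
and put $\xi_w=Y_w+\sqrt2\,\nu\,\mathbb 1\{w=VV\}$. The $Y_w$ represent sums over self-avoiding paths, in the manner of the diagram basis of [11].

**Lemma 4.** Jointly over fixed words and any fixed number of swaps,
$$\sqrt n\big(s^Tf(\tilde W,\tilde V)s-\mathbb E\,s^Tf^*s\big)\Rightarrow\sum_w\hat f(w)\xi_w .$$
For a swapped copy, the limit is $\sum_w\hat f(w)Y_{w^*}$.

*Proof.* First omit the tildes. Lemma 1(a) gives joint normality, and Lemma 1(c,d) shows that the centering is correct up to $o(n^{-1/2})$.

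By (2), the limiting covariance comes from pairs of walks that share an edge and cover a tree, using each edge exactly twice. The edges that one walk uses once form the path between its endpoints. So the two walks share this path, in the same or the opposite direction. Between successive path steps, each walk makes excursions along doubled trees, and these are counted by the factors $\tau(f_j)$. The endpoint weights sum to $\sum_{i\ne j}s_i^2s_j^2\to1$. This is the covariance of $\sum_w\hat f(w)Y_w$.

Now expand the tildes in $\delta$, recalling that $\|\delta\|\asymp n^{-1/4}$. By Lemma 3, whose proof applies to any fixed word $g$,
$$s^Tg\delta=O_P(n^{-3/4}),\qquad \delta^Tg\delta=\|\delta\|^2(\tau(g)+o_P(1)).$$
Terms of degree three or more in $\delta$ are negligible. The only contribution of order $n^{-1/2}$ is therefore
$$\vartheta^2\|\delta\|^2\sum_{f=f_0Vf_1Vf_2}\tau(f_0)\tau(f_1)\tau(f_2)=\vartheta^2\|\delta\|^2\hat f(VV),$$
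and $\sqrt n\,\vartheta^2\|\delta\|^2\to\sqrt2\nu$. ∎

**Passage to resolvents.** Let $G_i(z)$ be the upper left $n\times n$ block of $(z-\tilde{\mathbf N}_i)^{-1}$, where $\tilde{\mathbf N}_i$ is formed from $\tilde W,\tilde V$. Expand it in powers of $1/z$ on $|z|\ge R'>R_0$. Terms of degree above $C\log n$ sum to $o_P(1/n)$.

In a term of degree $m\le C\log n$, each contribution linear in $\delta$ contains a form pairing $\delta$ with $s$ or $\mathbf e$. Lemma 3 bounds these forms. The contributions of higher degree in $\delta$ are $O(R^m\|\delta\|^2)$ by the norm bound. So the centered term has $L^1$ norm $O(R^mn^{-1/2})$ for every $R>R_0$, and we may sum Lemma 4 term by term.

It follows that, for $g=s^TG_i(z)s$, and in the Procrustes case also for $g=s^TG_1(z)G_2(z')s$,
$$\sqrt n\,(g-\bar g_n)\Rightarrow\sum_w\hat g(w)\xi_w \tag{7}$$
locally uniformly as analytic functions, jointly with the swaps. Here $\bar g_n$ is deterministic and converges to the series obtained by applying $\tau$. The corresponding forms with one $s$ replaced by $\mathbf e$ are $O_P(n^{-1/2})$.

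Suppose that a statistic has limiting fluctuation $\sum_wc_w\xi_w$, with $c$ invariant under reversal. Words without $V$ are common to all swaps, and the remaining words are independent across swaps. By (R), the efficacy is
$$c_{VV}\Big/\Big(\sum_{w\text{ containing }V}c_w^2\Big)^{1/2}. \tag{8}$$

### A.5 Proof of Theorem 3

**Part 1: omnibus statistics.** The top eigenvalue of $\mathbf M_\beta/\sigma$ is $\Theta+O_P(1)$, and its eigenvector is $(\mathbf e,0)+O_P(n^{-1/2})$. Since $\|\tilde V\mathbf e\|^2\to1$, this eigenpair contributes $1/\Theta+o_P(n^{-1/2})$ to $T_\beta/\sigma$. The same holds after a swap.

Let $\hat\lambda(\beta)$ be the second eigenvalue. By first-order perturbation theory, its contribution to $T_\beta/\sigma$ is exactly $\partial_\beta\hat\lambda$. Put $G=G_1$. Eigenvalues above the norm of the noise are the solutions of
$$\frac1\vartheta=s^TGs-\frac{(\mathbf e^TGs)^2}{\mathbf e^TG\mathbf e-1/\Theta}. \tag{9}$$
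Near any fixed real $z>R_0$, the denominator is bounded away from zero. So the last term is $O_P(1/n)$.

Splitting a noncrossing pairing at its first pair shows that the limiting block resolvent is $\operatorname{diag}(m_1,m_2)$, where
$$1/m_1=z-m_1-\beta m_2,\qquad 1/m_2=z-\beta m_1 .$$
Both are Stieltjes transforms of probability measures on $[-R_0,R_0]$. For real $z>R_0$, put $t=1/m_1$ and $y=\beta m_1m_2\geq 0$. The equations become
$$\beta=t^2y+\frac y{1+y},\qquad z=\lambda(t):=t(1+y)+\frac1t .$$

Since $y\ge\beta/(t^2+1)$, we have $\lambda(t)\ge(t+1/t)+\beta/(t+1/t)$. For $t\ge\sqrt2$ and $\beta\le1/4$, the square of this bound exceeds $4+4\beta=R_0^2$. So $t$ passes through $\vartheta$ as $z$ decreases from $\infty$ to $R_0$.

Hence (9) has a simple root near $\lambda(\vartheta)$. At most two eigenvalues exceed the norm of the noise, so this root is $\hat\lambda$. Implicit differentiation gives
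$$-m_1/\partial_zm_1=\vartheta\lambda'(\vartheta)=\vartheta\psi(y).$$

For $g=s^TGs$, the block structure shows that $\hat g(w)$ vanishes unless $w$ is a concatenation of blocks $W$ and $VV$. If there are $k(w)$ blocks $W$ and $l(w)$ blocks $VV$, then $\hat g(w)=m_1^{k(w)+1}y^{l(w)}$. By (7) and (9), $\hat\lambda$ has limiting fluctuation
$$\vartheta\psi(y)\sum_w\vartheta^{-k(w)}y^{l(w)}\xi_w .$$

The function $g$ is even in $\sqrt\beta$, so this convergence holds uniformly on a complex disc in $\beta$, also around $\beta=0$. We may therefore differentiate in $\beta$. Since $dy/d\beta>0$, the coefficients of $T_\beta$ are, up to a positive factor,
$$c_w=\vartheta^{-k(w)}\,\frac d{dy}\big(y^{l(w)}\psi(y)\big).$$
For $l\ge1$ the derivative equals $\psi(y)\,y^{l-1}(l-a)$. Also,
$$\sum_{w:\,l(w)=l}\vartheta^{-2k(w)}=q^{-l-1}.$$
Part 3 below shows that $\psi>0$ and $a<1$. So (8) gives $\mathcal E_\beta$.

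**Part 2: Procrustes statistics.** Divide $A$ and $B$ by $\sqrt2\sigma$. They become $\Theta'\mathbf e\mathbf e^T+\theta_nss^T+\tilde{\mathbf N}_i$, where $\Theta'=\Theta/\sqrt2$. The first columns of their embeddings are
$$\sqrt{\Theta'}\,\mathbf e+\Theta'^{-1/2}(I-\tfrac12\mathbf e\mathbf e^T)\tilde{\mathbf N}_i\mathbf e+O_P(n^{-3/4}).$$
Their squared distance is $2/\Theta'+o_P(n^{-1/2})$, also after a swap.

As in (9), the second eigenvalues $\lambda_i$ solve $s^TG_i(\lambda_i)s=1/\theta_n+O_P(1/n)$. They tend to $\lambda=\theta+1/\theta$. Their eigenvectors are proportional to $G_i(\lambda_i)(s+O_P(n^{-1/2})\mathbf e)$. The inner product of the unit eigenvectors is therefore
$$\omega=\frac{s^TG_1(\lambda_1)G_2(\lambda_2)s}{\|G_1(\lambda_1)s\|\,\|G_2(\lambda_2)s\|}+O_P(1/n).$$

Take any two of the rescaled matrices $\hat X,\hat Y,X$. Each has orthogonal columns, and their first columns differ by $O_P(n^{-1/4})$. So their cross-product has off-diagonal entries $O_P(n^{-1/4})$. With the signs above, its diagonal entries are positive and of orders $\sqrt n$ and $1$.

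All optimal rotations thus have angle $O_P(n^{-3/4})$, and they change the statistic by $O_P(1/n)$. Up to a common centering and scaling and an error $o_P(n^{-1/2})$, both $T_{\rm P}$ and $T_{\rm or}$ equal
$$\mathcal T=\lambda_1+\lambda_2-2\sqrt{\lambda_1\lambda_2}\,\omega .$$

Write words in the letters $1,2=(W\pm V)/\sqrt2$, extending $\xi$ multilinearly. This is an orthogonal change of basis on words of each length. With $z=m+1/m$ and $z'=m'+1/m'$, the coefficients in (7) are:

- $m^{k+1}$ at the word $i^k$, for $s^TG_i(z)s$;
- $m^{k+1}m'^{\,l+1}$ at the word $1^k2^l$, for $s^TG_1(z)G_2(z')s$.

The limits of these two forms are $m$ and $mm'$. Also $\|G_is\|^2=-\partial_z(s^TG_is)$. At $m=m'=1/\theta$ we obtain $\omega\to1-x$, and the limiting fluctuations are
$$\frac{\dot\lambda_i}\lambda=\frac{1-x}{1+x}\sum_{k\ge1}\theta^{-k}\xi_{i^k},$$
$$\frac{\dot\omega}{1-x}=\sum_{k,l\ge1}\theta^{-k-l}\xi_{1^k2^l}+\sum_{i=1,2}\sum_{k\ge1}\Big(\frac x{1-x}-\frac{k-1}2\Big)\theta^{-k}\xi_{i^k}.$$
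Hence $\dot{\mathcal T}=x(\dot\lambda_1+\dot\lambda_2)-2\lambda\dot\omega=2\lambda(1-x)\sum_wc_w\xi_w$, where for $k,l\ge1$,
$$c_{1^k2^l}=c_{2^l1^k}=-\tfrac12\theta^{-k-l},\qquad c_{1^k}=c_{2^k}=\Big(\frac{k-1}2-b\Big)\theta^{-k}.$$

Changing basis gives $c_{VV}=x(1-b)$. Among words of length $j+1$, the coefficient vector has squared norm $x^{j+1}(j+(j-2b)^2)/2$, and its component along $W^{j+1}$ has square $x^{j+1}2^{1-j}b^2$. Summing over $j\ge0$,
$$\sum_wc_w^2=x^2J,\qquad \sum_{w\text{ containing }V}c_w^2=x^2\Big(J-\frac{4b^2}{x(2-x)}\Big).$$
Now (8) gives $\mathcal E_{\rm P}$.

For the other calibration, the null pair $(P,P)$ is model (W) with no perturbation, direction $(s+\delta)/\|s+\delta\|$ and strength $\theta_n(1+\|\delta\|^2)$. Its functions $\bar g_n$ differ from ours by $o(n^{-1/2})$, for the following reasons.

- The edge moments change by $O(|\Gamma_{ij}|)$. By the walk count, this changes the mean of each fixed form by $O(\bar\eta)=o(n^{-1/2})$.
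- By Lemma 3, the change of direction alters each such mean by $O(\|\delta\|n^{-1/2})$.
- Lemma 3 also dominates the series.

The limit of $\mathcal T$ is $2(\theta^{-1}+\theta^{-3})$. So the change in strength lowers the null center by
$$2\theta^{-1}(1+3x)\|\delta\|^2=4\lambda(1-x)\,b\,\|\delta\|^2$$
to leading order. The shift due to $\xi_{VV}$ is $4\lambda(1-x)(1-b)\|\delta\|^2$. Adding the two replaces $1-b$ by $1$. All words now contribute to the variance, so $\mathcal E^\circ_{\rm P}=J^{-1/2}$.

**Part 3: comparison.** We have $y\le x/8$, $q\ge1/2$ and $\psi\ge q-y\ge3/8$. With $u=\frac x2(1+y)^{-2}$,
$$-\psi'(y)=\frac{1-u}{1+u}+\frac{4uy}{(1+y)(1+u)^2}\in(0,1].$$
Both summands increase with $y$ on $[0,1/8]$. So $a$ increases with $y$ and lies in $[0,1/3]$. Since $y$ increases with $\beta$, every term with $l\ge2$ in the series for $\mathcal E_\beta$ increases strictly with $\beta$. Thus $\mathcal E_\beta$ is strictly decreasing in $\beta$, and $\mathcal E_0=q$.

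That series is at most
$$1+\sum_{l\ge2}\Big(\frac{3l-1}2\Big)^2\Big(\frac{x^2}{32}\Big)^{l-1}\le1+\frac{x^2}4 .$$
Hence $\mathcal E_{1/4}\ge(1-x/2)(1-x^2/8)>1-x$.

Next, $J\ge(1-x)^{-2}$ gives $\mathcal E_{\rm P}^\circ\le1-x$. If $b\ge1$, then $\mathcal E_{\rm P}\le0$. If $b<1$, then for every $j\ge0$,
$$\frac{j+(j-2b)^2}2-2^{1-j}b^2\ \ge\ j(1-b)^2 .$$
This is an equality for $j=0,1$. For $j\ge2$ it follows from $j-2b\ge j(1-b)$ and $j/2\ge2^{1-j}b^2$. Multiplying by $x^{j-1}$ and summing gives
$$J-\frac{4b^2}{x(2-x)}\ge\frac{(1-b)^2}{(1-x)^2},$$
so $\mathcal E_{\rm P}\le1-x$. ∎
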